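\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hub}{\mathrm{h}}

\begin{document}
\title{The sharp growth exponent of per-agent effort in multi/single-stage zero-gradient-sum optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-varying scaling function lets a zero-gradient-sum algorithm finish at any prescribed time, but it cannot shorten the path that an agent follows. This paper determines how that path grows with the number $N$ of agents for the multi-stage and single-stage algorithms of Zhou, Wei, Cao and Liu. Suppose that all local Hessians lie between $\gamma I$ and $\kappa\gamma I$, and put $\alpha=\frac12-\frac{\sqrt{\kappa}}{\kappa+1}$. On every connected weighted undirected graph, each agent travels $O(N^{\alpha})$ times the radius of the initial data, up to logarithms of $N$ and of the Laplacian eigenratio. For every $\kappa>1$ and every dimension at least three, weighted stars with polynomially bounded eigenratio show that no choice of gains or scaling functions lowers this exponent. The worst-case peak input and control energy of one agent therefore grow polynomially with the network. For quadratic objectives the travel is only polylogarithmic.
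\end{abstract}

\section{Introduction}
In zero-gradient-sum (ZGS) optimization \cite{LuTang}, agents minimize a sum of private convex functions by approaching consensus while their gradients keep summing to zero. A sliding manifold removes the need to start at the local minimizers \cite{Guo}. Zhou, Wei, Cao and Liu \cite{Zhou} combined this device with time-varying scaling functions \cite{Wang}. They obtained a multi-stage algorithm, MS-PTZGS, and a single-stage algorithm, SS-PTZGS, whose settling times are chosen freely and do not depend on the network.

Such a guarantee has to be paid for through the inputs. Limits of prescribed-time control have been studied in terms of gains, accuracy and robustness \cite{Aldana,AbdelAal}. In centralized optimization, the length of a gradient flow has been bounded in terms of the condition number \cite{Gupta}. These works do not address how the effort of a network is divided among its agents. The usual ZGS Lyapunov functions weight all agents equally, so they leave room for one agent to move about $\sqrt N$ times as far as a typical one.

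This paper asks how far the algorithms of \cite{Zhou} can be improved by tuning their gains and redesigning their scaling functions. Two observations lead to the question studied.
\begin{itemize}
\item[1)] Both algorithms run through one flow at different speeds. The length of an agent's path along that flow is thus a cost that survives every redesign.
\item[2)] Actuators belong to individual agents. A deadline independent of $N$ is useful in a large network only if the largest individual effort grows slowly with $N$.
\end{itemize}

The results below concern strongly convex objectives with a common condition number $\kappa$, and the exponent
\begin{equation}\label{alpha}
\alpha=\alpha(\kappa)=\frac12-\frac{\sqrt\kappa}{\kappa+1}.
\end{equation}
Logarithmic factors involve both $N$ and the Laplacian eigenratio.
\begin{itemize}
\item[1)] \textit{Upper Bound}: On every connected weighted undirected graph, each agent's travel is $O(N^{\alpha})$ up to logarithmic factors. With a suitable scaling function, its control energy under SS-PTZGS is $O(N^{2\alpha})$ up to such factors.
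\item[2)] \textit{Matching Lower Bound}: For $\kappa>1$ and dimension $n\ge3$, no smaller exponents are possible, even on weighted stars with polynomially bounded eigenratio. On unweighted graphs the growth is still polynomial, with a possibly smaller exponent.
\item[3)] \textit{Quadratic Objectives}: With constant Hessians the travel is polylogarithmic, so quadratic test problems cannot reveal the effect.
\end{itemize}

To the author's knowledge, neither the polynomial lower bound nor an upper exponent below $1/2$ was known. The closest analogues are higher-integrability estimates for equations with rough coefficients \cite{Meyers,Canizo} and the laminates that show such estimates to be sharp \cite{AFS}. The upper bound uses a new Lyapunov function built from two known tools, the divisible sandpile \cite{LevinePeres} and a weighted form of an isometry associated with Hardy's averaging operator \cite{BHS}. The lower bound adds orthogonal oscillations on successively finer scales, as in \cite{Nash,AFS}. It then recovers the objectives from the trajectories by interpolation, as in \cite{Taylor}.

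Section~\ref{sec2} fixes the setting, Section~\ref{sec3} proves the bounds, Section~\ref{sec4} evaluates the exponent, and Section~\ref{sec5} lists what remains open.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm. Bold letters stack one vector of $\mathbb R^n$ per agent, and an $N\times N$ matrix $B$ acts on them as $B\otimes I_n$. A dot denotes differentiation in the physical time $t$, and a prime differentiation in the scaled time $\tau$. The letter $C$ denotes positive constants that depend only on $\kappa$.

\section{Preliminaries}\label{sec2}

\subsection{Scaling functions and effort}
\begin{defn}
A \emph{scaling function} on $[t_0,t_0+T)$ is a $C^1$ function $\varrho$ with $\varrho(t_0)=1$, $\dot\varrho>0$, and $\varrho(t)\to\infty$ as $t\to t_0+T$. Outside this interval the gain $\dot\varrho/\varrho$ is set to zero.
\end{defn}
The choice made in \cite{Zhou} is $\varrho(t)=T^h/(T+t_0-t)^h$ with $h>0$.
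\begin{defn}
The \emph{travel} and the \emph{energy} of agent $i$ in a run of total duration $T$ are
\[
S_i=\int_{t_0}^{t_0+T}\|\dot x_i\|\dd t,\qquad
E_i=\int_{t_0}^{t_0+T}\|\dot x_i\|^2\dd t .
\]
\end{defn}
The travel bounds the peak input and the energy from below:
\begin{equation}\label{effort}
\sup_t\|\dot x_i(t)\|\ge S_i/T,\qquad E_i\ge S_i^2/T .
\end{equation}

\subsection{Graph theory}
The graph $\mathcal G$ has a node set $\mathcal V$ of size $N\ge2$ and weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is given by $(L\bx)_i=\sum_ja_{ij}(x_i-x_j)$. For connected $\mathcal G$, write its eigenvalues as $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and put
\[
\chi=\lambda_N/\lambda_2,\qquad \Lambda=\ln(\ee N\chi).
\]
The number $\chi$ is the \emph{eigenratio}.

The random walk on $\mathcal G$ steps from $i$ to $j$ with probability proportional to $a_{ij}$. For $D\subsetneq\mathcal V$, let $(P_D\bx)_i$ be the expected value of $\bx$ at the first node outside $D$ visited by the walk from $i$, the starting node included. Then
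\begin{equation}\label{harm}
P_D\bx=\bx\ \text{ off }D,\qquad LP_D\bx=0\ \text{ on }D .
\end{equation}

\subsection{Convex analysis}
If $H$ is symmetric and $I_n\le H\le\kappa I_n$, then $(H-I_n)(\kappa I_n-H)\ge0$. Hence
\begin{equation}\label{kant}
(\kappa+1)v^\top Hv\ge\|Hv\|^2+\kappa\|v\|^2 .
\end{equation}
The lower bound uses the extension theorem of Wells.
\begin{lem}\cite{Wells,Azagra}\label{wells}
Let $X\subset\mathbb R^n$, $\mu>0$, $\psi:X\to\mathbb R$ and $u:X\to\mathbb R^n$. Suppose that, for all $a,b\in X$,
\begin{multline}\label{wellsineq}
\big|\psi(b)-\psi(a)-\tfrac12(u(a)+u(b))^\top(b-a)\big|\\
\le\frac\mu4\|b-a\|^2-\frac1{4\mu}\|u(b)-u(a)\|^2 .
\end{multline}
Then $\psi$ extends to a differentiable function on $\mathbb R^n$ whose gradient is $\mu$-Lipschitz and equals $u$ on $X$.
\end{lem}

\subsection{Problem formulation}
The agents seek the minimizer $x^\ast$ of $\sum_if_i$ over $\mathbb R^n$. The hypotheses are those of \cite{Zhou}, written with common constants.
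\begin{assum}\label{as1}
The weights are symmetric and $\mathcal G$ has one component.
\end{assum}
\begin{assum}\label{as2}
Each $f_i$ is $C^2$, and $\gamma I_n\le\nabla^2f_i\le\Gamma I_n$ everywhere, where $0<\gamma\le\Gamma$.
\end{assum}
Put $\kappa=\Gamma/\gamma$, and let $x_i^\ast$ minimize $f_i$. The \emph{radius of the initial data}, denoted by $R$, is the radius of the smallest ball containing all $x_i(t_0)$ and all $x_i^\ast$.

Both algorithms of \cite{Zhou} use gains $c,k_1,k_2>0$ and the sliding variable $s_i=\nabla f_i(x_i)+c\phi_i$, with $\phi_i(t_0)=0$. SS-PTZGS has one scaling function and reads
\begin{equation}\label{SS}
\begin{aligned}
\nabla^2f_i(x_i)\dot x_i&=-k_1\tfrac{\dot\varrho_1}{\varrho_1}\big(k_2s_i+c(L\bx)_i\big),\\
\dot\phi_i&=k_1\tfrac{\dot\varrho_1}{\varrho_1}(L\bx)_i .
\end{aligned}
\end{equation}
MS-PTZGS has scaling functions $\varrho_1,\varrho_2$ on two consecutive intervals and reads
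\begin{equation}\label{MS}
\begin{aligned}
\nabla^2f_i(x_i)\dot x_i&=-\big(k_1+\tfrac{\dot\varrho_1}{\varrho_1}\big)s_i-ck_2\tfrac{\dot\varrho_2}{\varrho_2}(L\bx)_i,\\
\dot\phi_i&=k_2\tfrac{\dot\varrho_2}{\varrho_2}(L\bx)_i .
\end{aligned}
\end{equation}
The task is to find the worst-case growth of $\max_iS_i/R$ with $N$ for fixed $\kappa$.

\section{Main Results}\label{sec3}

\subsection{Multi/Single-stage structure: a common flow}
For $\beta>0$ and $\tau\ge0$, consider
\begin{equation}\label{flow}
\begin{aligned}
\nabla^2f_i(x_i)x_i'&=-(L\bx)_i+g_i,\\
g_i(\tau)&=-\beta\ee^{-\beta\tau}\nabla f_i(x_i(0)).
\end{aligned}
\end{equation}
In the variables $y_i=\nabla f_i(x_i)$ this equation is globally Lipschitz, so it has a unique global solution.

\begin{lem}\label{reduce}
Under Assumptions \ref{as1} and \ref{as2}, the following hold.
\begin{itemize}
\item[1)] Algorithm \eqref{SS} follows \eqref{flow} with $\tau=ck_1\ln\varrho_1(t)$ and $\beta=k_2/c$.
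\item[2)] The first stage of \eqref{MS} takes agent $i$ to $x_i^\ast$ along a path of length at most $2\kappa R$. The second stage follows \eqref{flow} from $x_i(0)=x_i^\ast$, with $\tau=ck_2\ln\varrho_2(t)$.
\end{itemize}
\end{lem}
\begin{proof}
Under \eqref{SS}, $\dot s_i=-k_1k_2(\dot\varrho_1/\varrho_1)s_i$. Thus $s_i=\ee^{-\beta\tau}\nabla f_i(x_i(t_0))$, which gives 1).

In the first stage of \eqref{MS}, $\phi_i=0$, and $\nabla f_i(x_i)=s_i$ moves monotonically to zero along a segment of length at most $2\Gamma R$. The inverse of $\nabla f_i$ is $\gamma^{-1}$-Lipschitz. Afterwards $s_i\equiv0$, which gives 2).
\end{proof}

For the upper bounds, divide \eqref{flow} by $\gamma$, and translate and dilate $\mathbb R^n$. This changes neither $\kappa$ nor $\chi$. Apart from the trivial case $R=0$, one may therefore assume
\begin{equation}\label{normal}
\gamma=1,\quad \|x_i(0)\|\le1,\quad \|g_i(\tau)\|\le2\kappa\beta\ee^{-\beta\tau}.
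\end{equation}

\begin{lem}\label{apriori}
Under Assumptions \ref{as1} and \ref{as2} and \eqref{normal}, every $x_i(\tau)$ tends to $x^\ast$. For all $i$ and $\tau$,
\begin{gather}
\int_0^\tau\|x_i\|^2\dd\sigma\le C\tau,\label{mean}\\
\|\bx'(\tau)\|\le G(\tau):=\Omega\big(\lambda\ee^{-\lambda\tau/2}+\beta\ee^{-\beta\tau/2}\big),\label{envelope}
\end{gather}
where $\lambda=\lambda_2/\kappa$ and $\Omega=4\kappa^2\chi\sqrt N$.
\end{lem}
\begin{proof}
Put $q_i=\|x_i\|^2$, $b(\sigma)=\beta\ee^{-\beta\sigma}$ and
\[
V_i=f_i(0)-f_i(x_i)+x_i^\top\nabla f_i(x_i).
\]
Then $q_i/2\le V_i\le\kappa q_i/2$. Since $x_i^\top(x_i-x_j)\ge(q_i-q_j)/2$,
\[
V_i'=x_i^\top\big(g_i-(L\bx)_i\big)\le-\tfrac12(Lq)_i+b\,(V_i+2\kappa^2).
\]
Fix $\tau>0$ and let $\zeta(\sigma)=\exp(-\sigma/\tau-\int_0^\sigma b)$, which lies in $[\ee^{-2},1]$ on $[0,\tau]$. Then
\[
(\zeta V_i)'\le-\frac{\zeta q_i}{2\tau}-\frac\zeta2(Lq)_i+2\kappa^2b .
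\]
Integration shows that $Q_i=\int_0^\tau\zeta q_i\dd\sigma$ satisfies $Q_i/\tau+(LQ)_i\le5\kappa^2$. At a node where $Q_i$ is largest, $(LQ)_i\ge0$. Hence $\max_iQ_i\le5\kappa^2\tau$, which proves \eqref{mean}.

Next let $Y=(\bx^\top L\bx)^{1/2}$, so that $\sqrt{\lambda_2}\,Y\le\|L\bx\|\le\sqrt{\lambda_N}\,Y$. By \eqref{flow},
\[
\tfrac12(Y^2)'\le-\lambda Y^2+\sqrt{\lambda_N}\,Y\|\bg\| .
\]
The comparison principle gives
\[
Y\le\sqrt{\lambda_NN}\Big(\ee^{-\lambda\tau}+2\kappa\int_0^\tau\ee^{-\lambda(\tau-\sigma)}b(\sigma)\dd\sigma\Big).
\]
Splitting the integral at $\tau/2$ bounds it by $\ee^{-\lambda\tau/2}+(\beta/\lambda)\ee^{-\beta\tau/2}$. Now \eqref{envelope} follows from $\|\bx'\|\le\sqrt{\lambda_N}\,Y+\|\bg\|$ and $\lambda_N=\kappa\chi\lambda$.

By \eqref{envelope}, $\bx$ converges. Its limit is a consensus point because $Y\to0$. It is optimal because $\sum_i\nabla f_i(x_i)=\ee^{-\beta\tau}\sum_i\nabla f_i(x_i(0))$ tends to zero.
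\end{proof}

\begin{rem}
The proof of \cite[Theorem 2]{Zhou} bounds $(\bx-\bx^\ast)^\top L(\bx-\bx^\ast)$ below by $\lambda_2\|\bx-\bx^\ast\|^2$, which fails in consensus directions. Lemma~\ref{apriori} confirms that theorem without this step.
\end{rem}

The next lemma reduces the total effort to an estimate on intervals $[\tau,2\tau]$. Put $\pi(\tau)=\min\{1/\tau,G(\tau)\}$.

\begin{lem}\label{octave}
In the setting of Lemma~\ref{apriori}, suppose that $\Theta\ge1$ and
\begin{equation}\label{oct}
\int_\tau^{2\tau}\sigma\|x_i'\|^2\dd\sigma\le\Theta\quad\text{for all }\tau>0 .
\end{equation}
Then
\begin{equation}\label{pi}
\int_0^\infty\pi\dd\tau\le C\Lambda,\qquad\int_0^\infty\frac{\|x_i'\|^2}{\pi}\dd\tau\le C\Theta\Lambda,
\end{equation}
and $\int_0^\infty\|x_i'\|\dd\tau\le C\sqrt\Theta\,\Lambda$.
\end{lem}
\begin{proof}
For $\omega\in\{\lambda,\beta\}$, let $I_\omega=[1/(2\Omega\omega),16\Omega/\omega]$. Outside $I_\omega$, the function $\Omega\omega\ee^{-\omega\tau/2}$ is at most $1/(2\tau)$ and has integral at most $1$. Each $I_\omega$ is covered by $C\Lambda$ intervals of the form $[\tau,2\tau]$. This proves the first bound in \eqref{pi}.

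Where $\pi=G$, the second integrand is at most $\pi$ by \eqref{envelope}. At all other points, $\pi=1/\tau$ and $\tau\in I_\lambda\cup I_\beta$, so \eqref{oct} applies. The last claim follows from \eqref{pi} by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A Lyapunov function centered at one agent}
For positive weights $w_i$, write $\langle\bx,\bv\rangle_w=\sum_iw_ix_i^\top v_i$, with norm $\|\cdot\|_w$. Weights concentrated at one agent isolate its motion, but they destroy the symmetry of $\langle L\bx,\bv\rangle_w$. The following lemma controls this loss on every graph.

\begin{lem}\label{key}
Under Assumption~\ref{as1}, let $o\in\mathcal V$ and $0<\theta<1$. There are positive weights with $w_o=1$ and $\sum_iw_i=N^{1-\theta}$, and a symmetric positive semidefinite matrix $B$, such that for all $\bx,\bv$,
\begin{equation}\label{keyineq}
\big|\bv^\top B\bx-\langle L\bx,\bv\rangle_w\big|\le\theta\,\|L\bx\|_w\|\bv\|_w .
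\end{equation}
\end{lem}
\begin{proof}
Pour mass into $o$ at unit rate. Each node holds one unit and passes any excess on according to the random walk. Formally, fix one random walk from $o$, and for $0\le m<N$ define
\[
\nu_m(i)=\int_0^m\Pr(Z_r=i)\dd r,\quad D_m=\{i:\nu_m(i)=1\},
\]
where $Z_m$ is the first node of the walk outside $D_m$.

This is a finite recursion. While $D_m$ is constant, $\nu_m$ grows linearly, and only outside $D_m$, until another node becomes full. Since $\sum_i\nu_m(i)=m$, one has $D_m\ne\mathcal V$ for $m<N$, and $\nu_N\equiv1$. The sets $D_m$ increase, and $Z_m=o$ exactly when $m<1$. Therefore
\[
w_i=(1-\theta)\int_0^Nm^{-\theta}\Pr(Z_m=i)\dd m
\]
are positive weights with the stated normalization.

Put $B_m=(I_N-P_{D_m})^\top L(I_N-P_{D_m})$, which is zero for $m<1$. Define the symmetric positive semidefinite matrix
\[
B=(1-\theta^2)\Big(\theta\int_0^Nm^{-1-\theta}B_m\dd m+N^{-\theta}L\Big).
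\]
Let $\mathsf h_m$ and $\mathsf v_m$ be the values of $L\bx$ and $\bv$ at $Z_m$, and let $\bar{\mathsf h}_m=m^{-1}\int_0^m\mathsf h_r\dd r$.

By \eqref{harm}, $\bv-P_{D_m}\bv$ is supported in $D_m$. On that set, $LP_{D_m}\bx=0$ and $\nu_m=1$. Hence
\begin{align*}
\bv^\top B_m\bx&=\sum_i\nu_m(i)(L\bx)_i^\top(\bv-P_{D_m}\bv)_i\\
&=\mathbb E\int_0^m\mathsf h_r^\top\mathsf v_r\dd r-m\,\mathbb E\big[\bar{\mathsf h}_m^\top\mathsf v_m\big].
\end{align*}
The second line uses the strong Markov property: for $r\le m$, the conditional mean of $\mathsf v_m$ given $Z_r$ is the value of $P_{D_m}\bv$ at $Z_r$. Likewise, $\nu_N\equiv1$ gives $\bv^\top L\bx=\mathbb E\int_0^N\mathsf h_r^\top\mathsf v_r\dd r$.

For random functions of $m$, use the inner product
\[
\langle\mathsf a,\mathsf b\rangle_\ast=(1-\theta)\,\mathbb E\int_0^Nm^{-\theta}\mathsf a_m^\top\mathsf b_m\dd m .
\]
It agrees with $\langle\cdot,\cdot\rangle_w$ on functions of $Z_m$. Since $\theta\int_r^Nm^{-1-\theta}\dd m+N^{-\theta}=r^{-\theta}$, Fubini's theorem yields
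\begin{align}
\bv^\top B\bx&=(1+\theta)\big(\langle\mathsf h,\mathsf v\rangle_\ast-\theta\langle\bar{\mathsf h},\mathsf v\rangle_\ast\big)\notag\\
&=\langle L\bx,\bv\rangle_w+\theta\big\langle\mathsf h-(1+\theta)\bar{\mathsf h},\mathsf v\big\rangle_\ast .\label{ident}
\end{align}
Along each walk, for all but finitely many $m$,
\begin{multline*}
m^{-\theta}\big(\|\mathsf h_m\|^2-\|\mathsf h_m-(1+\theta)\bar{\mathsf h}_m\|^2\big)\\
=(1+\theta)\frac{\mathrm d}{\mathrm dm}\big(m^{1-\theta}\|\bar{\mathsf h}_m\|^2\big).
\end{multline*}
The right-hand side has a nonnegative integral over $(0,N)$. Thus $\|\mathsf h-(1+\theta)\bar{\mathsf h}\|_\ast\le\|\mathsf h\|_\ast=\|L\bx\|_w$, and \eqref{keyineq} follows from \eqref{ident}.
\end{proof}

\subsection{Upper bounds: travel and energy}
\begin{thm}\label{upper}
Under Assumptions \ref{as1} and \ref{as2}, for all $n$, initial values, gains and scaling functions, algorithms \eqref{SS} and \eqref{MS} satisfy
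\[
\max_iS_i\le CR\,N^{\alpha}\Lambda^2 .
\]
Moreover, there is a scaling function for which \eqref{SS} satisfies
\[
\max_iE_i\le CR^2N^{2\alpha}\Lambda^4/T .
\]
It depends only on the time interval, the gains and $\gamma,\Gamma,N,\lambda_2,\lambda_N$.
\end{thm}
\begin{proof}
By Lemma~\ref{reduce}, it suffices to treat \eqref{flow} under \eqref{normal}. Fix an agent $o$ and put
\[
\theta_0=\frac{2\sqrt\kappa}{\kappa+1}=1-2\alpha,\quad\eta=\frac{\theta_0}{\ln(\ee N)},\quad\theta=\theta_0-\eta .
\]
Take $w$ and $B$ from Lemma~\ref{key}, and let $W=\frac12\bx^\top B\bx\ge0$.

Write $\bv=\bx'$ and $p_i=\nabla^2f_i(x_i)v_i$, so that $L\bx=\bg-\bp$ and $\|\bv\|_w\le\|\bp\|_w\le\kappa\|\bv\|_w$. Summing \eqref{kant} with the weights $w_i$ gives $\langle\bp,\bv\rangle_w\ge\theta_0\|\bp\|_w\|\bv\|_w$. Two applications of \eqref{keyineq} now give
\begin{align*}
W'&\le-\eta\|\bv\|_w^2+2\|\bg\|_w\|\bv\|_w,\\
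W&\le\big(\kappa\|\bv\|_w+\|\bg\|_w\big)\|\bx\|_w .
\end{align*}
By Young's inequality,
\[
(\tau^2W)'\le-\frac\eta2\tau^2\|\bv\|_w^2+\frac C\eta\big(\|\bx\|_w^2+\tau^2\|\bg\|_w^2\big).
\]
Integrate over $[0,2\tau]$. Using \eqref{mean}, the bound $\sigma\|g_i(\sigma)\|\le2\kappa$ and the normalization of $w$, one obtains
\[
\int_0^{2\tau}\sigma^2\|x_o'\|^2\dd\sigma\le C\eta^{-2}N^{1-\theta}\tau .
\]
Since $N^{1-\theta}\le\ee N^{2\alpha}$, condition \eqref{oct} holds with $\Theta=CN^{2\alpha}\Lambda^2$. Lemma~\ref{octave} gives the bound on $S_o$.

For the energy, put $\Pi=\int_0^\infty\pi$. Define $\tau(t)$ by $t-t_0=(T/\Pi)\int_0^\tau\pi$, and take $\varrho_1=\exp(\tau/(ck_1))$. This is a scaling function, because $\pi$ is continuous, bounded and positive. Then $E_o=(\Pi/T)\int_0^\infty\|x_o'\|^2/\pi\dd\tau$, and \eqref{pi} gives the claim.
\end{proof}

\begin{rem}
With equal weights and $B=L$, the same argument gives only the exponent $1/2$. Writing $\alpha=1/p$ turns $\theta_0$ into $1-2/p$. This number also determines the angle of analyticity of symmetric Markov semigroups on $L^p$ \cite{LP}, although that result is not used here.
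\end{rem}

\begin{thm}\label{quad}
In the setting of Theorem~\ref{upper}, if every $f_i$ is quadratic, then $\max_iS_i\le CR\Lambda^3$.
\end{thm}
\begin{proof}
Assume \eqref{normal}, and let $H$ be the constant block-diagonal Hessian. The matrix $H^{-1}L$ is conjugate, through $H^{1/2}$, to a positive semidefinite one. Thus $\exp(-zH^{-1}L)$ has operator norm at most $\sqrt\kappa$ for $\operatorname{Re}z\ge0$. By variation of constants, $\bx$ extends analytically, with $\|\bx(z)\|\le C\sqrt N$ for $|\arg z|\le\pi/4$.

This sector contains the disc $|z-3\tau/2|\le\tau$. By Cauchy's estimates, a Taylor polynomial $Q$ of $x_i$, of degree $d\le C\Lambda$, satisfies
\[
\|x_i-Q\|+\tau\|x_i'-Q'\|\le1\quad\text{on }[\tau,2\tau].
\]
On this interval, the $L^2$ Markov inequality \cite{HST} states that $\|Q'\|_{L^2}\le Cd^2\tau^{-1}\|Q\|_{L^2}$. Together with \eqref{mean}, it gives \eqref{oct} with $\Theta=C\Lambda^4$. Apply Lemmas \ref{reduce} and \ref{octave}.
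\end{proof}

\subsection{Lower bound: a cascade on a star}
The example is a star whose hub oscillates on many time scales. At each finer scale, fewer leaves are tied tightly enough to follow it. Since the gradients sum to zero, the gradients of some followers must move against the new oscillation. Convexity allows this when the oscillation is small and orthogonal to the existing motion. Each scale then multiplies the speed of the hub by a fixed factor.

\begin{thm}\label{lower}
Let $n\ge3$, $0<\gamma<\Gamma$ and $0<\alpha_0<\alpha(\kappa)$. There is a constant $A$ such that, for infinitely many $N$, some weighted star with $\chi\le N^A$ and some $C^\infty$ objectives satisfying Assumption~\ref{as2} have the following property. If every agent starts at its local minimizer, then $R>0$, and the hub $\hub$ satisfies
\begin{gather*}
S_\hub\ge RN^{\alpha_0},\qquad E_\hub\ge R^2N^{2\alpha_0}/T,\\
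\sup_t\|\dot x_\hub\|\ge RN^{\alpha_0}/T
\end{gather*}
under both \eqref{SS} and \eqref{MS}, for all gains and scaling functions. The objective of the hub is a multiple of $\|x\|^2$.
\end{thm}
\begin{proof}
By Lemma~\ref{reduce} and \eqref{effort}, it suffices to make the hub's path long in
\begin{equation}\label{pure}
y_i'=-(L\bx)_i,\quad y_i=\nabla f_i(x_i),\quad y_i(0)=0 .
\end{equation}
Multiplying all objectives by one constant only rescales $\tau$. So let $\gamma=1-\mu$ and $\Gamma=1+\mu$, where $\mu=(\kappa-1)/(\kappa+1)$. The trajectories on $[0,1]$ are constructed first and the objectives afterwards.

\emph{Step 1: parameters.} Choose $q>1$ with $\alpha_0<1/(2q)<\alpha$. Since $1-2\alpha=\sqrt{1-\mu^2}$, this gives $(2q-1)/q^2<\mu^2$. For $1<r\le2$ and integers $d\ge0$, put $\varepsilon=\sqrt{r-1}$ and
\[
b_d=\frac{1-r^{1-2q}}{1-r^{-q}}\,r^{-(q-1)d},\qquad
\mu_r^2=b_0^2\,\frac{1-r^{-1}}{1-r^{1-2q}} .
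\]
Then $0<b_d\le2$, and
\begin{equation}\label{balance}
\sum_{d\ge0}r^{-qd}(1-b_d)=0,\quad\lim_{r\to1}\mu_r^2=\frac{2q-1}{q^2}<\mu^2 .
\end{equation}
The number $r$ is fixed close to $1$ in Step 4, depending only on $q$ and $\mu$. Next fix $0<\eta<1$ with
\begin{equation}\label{eta}
(1-\eta)\sqrt r>r^{q\alpha_0}.
\end{equation}

Take a smooth $\upsilon:\mathbb R\to[0,1]$, supported in $(0,\frac14)$ and equal to $1$ on an interval of length $(1-\eta/2)/4$. Let $\Phi$ vanish on $(-\infty,0]$ and satisfy
\[
\Phi''(\sigma)=\upsilon(\sigma)-\upsilon(\sigma-\tfrac14)-\upsilon(\sigma-\tfrac12)+\upsilon(\sigma-\tfrac34).
\]
The right-hand side has zero integral and zero first moment, so $\Phi$ is supported in $(0,1)$. Also $|\Phi|,|\Phi'|,|\Phi''|\le1$, and $\Phi''=\pm1$ on four \emph{flat intervals} of total length $1-\eta/2$.

Finally, $K$ is a large fixed integer, and the number $M$ of levels tends to infinity. Constants in $O(\cdot)$ may depend on $q,r,\Phi$. They do not depend on $K$, $M$ or any index.

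\emph{Step 2: the path of the hub.} Level $0$ consists of $\xi_0(\tau)=\tau e_0$, with $e_0$ a unit vector, and of the single \emph{plateau} $[0,1]$. Put $\delta_0=1$, and for $l\ge1$ put
\[
p_l=K^{-2l},\qquad\delta_l=\varepsilon r^{(l-1)/2}.
\]
For $1\le l\le M$, a \emph{cell} of level $l$ is an interval $I=[kp_l,(k+1)p_l]$, $k\in\mathbb Z$, whose concentric triple lies in a plateau of level $l-1$. On that triple, the vectors
\[
v_I=\sum_{0\le m<l}\xi_m',\qquad z_I=\sum_{1\le m<l}r^{(q-1)m}\xi_m'
\]
are constant. Since $n\ge3$, some unit vector $e_I$ is orthogonal to both. Define
\[
\Xi_l(\tau)=\delta_lp_l^2\,\Phi(\tau/p_l-k)\,e_I\ \text{ on }I,\qquad\xi_l=\Xi_l',
\]
with $\Xi_l=0$ outside the cells. The plateaus of level $l$ are the images of the flat intervals in these cells. For $l>M$ there are no cells, and $\Xi_l=\xi_l=0$. For $l\ge1$,
\begin{equation}\label{sizes}
\|\xi_l\|\le\delta_lp_l,\quad\|\xi_l'\|\le\delta_l,\quad\|\xi_l''\|=O(\delta_l/p_l).
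\end{equation}
By orthogonality and induction, every cell $I$ of level $l$ has
\begin{equation}\label{pyth}
\|v_I\|^2=r^{l-1},\quad\|z_I\|^2=\sum_{1\le m<l}r^{2(q-1)m}\delta_m^2 .
\end{equation}

Let $x_\hub=y_\hub=\sum_{l\ge0}\xi_l$, in agreement with $f_\hub=\frac12\|x\|^2$. A plateau of level $l-1$ has length at least $K^2p_l/8$, and the cells of level $l\le M$ cover all but at most $4p_l$ of it. For large $K$, the plateaus of level $M$ therefore have total length at least $(1-\eta)^M$. The hub has speed $r^{M/2}$ on them, so
\begin{equation}\label{long}
\int_0^1\|x_\hub'\|\dd\tau\ge\big((1-\eta)\sqrt r\big)^M .
\end{equation}

\emph{Step 3: the leaves.} Put $J=M+K$. The leaves form groups $0,\dots,J$. Group $j$ has $N_j$ identical members, each joined to the hub with weight $a_j$, where
\begin{align*}
N_j&=\lceil r^{q(J-j)}\rceil,& a_j&=K^{2j+1}\quad(1\le j\le J),\\
N_0&=N_1+\dots+N_J,& a_0&=1/K .
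\end{align*}
For $1\le j\le J$, define
\[
y_j=\Big(\tau-\frac{\tau^2}K\Big)e_0+\sum_{l=1}^j(1-b_{j-l})\xi_l+\zeta_j+a_j\sum_{l>j}\Xi_l,
\]
with the correction terms
\[
\zeta_l=-\frac{1+\sum_{j=l}^JN_j(1-b_{j-l})}{N_l}\,\xi_l-\frac{\sum_{j=0}^{l-1}N_ja_j}{N_l}\,\Xi_l .
\]
For group $0$, define
\[
y_0=-\Big(\tau+\frac\tau{N_0}-\frac{\tau^2}K\Big)e_0+a_0\sum_{l\ge1}\Xi_l .
\]
In every group, set $x_j=x_\hub-y_j'/a_j$ and $u_j=x_j-y_j$.

The leaf equations $y_j'=a_j(x_\hub-x_j)$ hold by definition. The identity $y_\hub+\sum_jN_jy_j=0$ holds level by level, by the choice of $y_0$ and $\zeta_l$, and its derivative is the hub equation. All the $y$'s vanish at $\tau=0$, and all initial states have norm at most $2K$.

The corrections are small. Let $1\le l\le M$. By \eqref{balance}, the first numerator in $\zeta_l$ is $O(J-l+1)$, since only the hub, the rounding and the missing terms $j>J$ contribute to it. As $J-l\ge K$, the first fraction is $O(1/K)$. For $0\le j<l$ one has $N_j/N_l=O(r^{q(l-j)})$, so the second fraction is $O(K^{2l-1})$ for large $K$. By \eqref{sizes},
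\begin{equation}\label{corr}
\|\zeta_l'\|+p_l\|\zeta_l''\|=O(\delta_l/K).
\end{equation}

Fix $j\ge1$. Split $x_j=\sum_{l=0}^{j+1}x_{jl}$ and $u_j=\sum_{l=0}^{j+1}u_{jl}$ by levels, collecting all levels above $j$ in the piece $l=j+1$. For $l\ge1$, both pieces vanish outside the cells of level $l$ and at their endpoints. Note that $a_jp_l\ge K$ for $l\le j$, while $\sum_{l>j}a_j\delta_lp_l=O(\delta_{j+1}/K)$. With \eqref{sizes} and \eqref{corr}, this gives
\begin{equation}\label{pieces}
(x_{jl}',u_{jl}')=O\Big(\frac{\delta_l}K\Big)+
\begin{cases}
(e_0,0),&l=0,\\
(\xi_l',b_{j-l}\xi_l'),&1\le l\le j,\\
(0,0),&l=j+1 .
\end{cases}
\end{equation}
For large $K$, both derivatives thus have norm at most $3\delta_l$. For group $0$, direct calculation and $N_0\ge K$ give
\begin{equation}\label{zero}
x_0'=-e_0,\qquad u_0'=O(1/K).
\end{equation}

\emph{Step 4: interpolation.} The aim is to apply Lemma~\ref{wells} on the curve $x_j([0,1])$, with the gradient $u_j(\tau)$ and the value $\int_0^\tau u_j^\top x_j'\dd\sigma$ at the point $x_j(\tau)$.

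Fix $j\ge1$ and $\mathcal I=[\tau_1,\tau_2]\subset[0,1]$, of length $\Delta>0$. Let $i$ be the largest level in $\{1,\dots,j+1\}$ such that $\Delta\le p_i$ and $\mathcal I$ meets a cell $I$ of level $i$. Then $\mathcal I$ lies in the triple of $I$. Put
\[
v=v_I,\qquad z=b_jz_I=\sum_{1\le l<i}b_{j-l}\xi_l' .
\]
If there is no such level, put $i=0$, $v=e_0$ and $z=0$. For $i\ge1$, \eqref{pyth} and $j\ge i-1$ give
\[
\|z\|^2\le b_0^2(1-r^{-1})r^{i-1}\sum_{d\ge0}r^{(1-2q)d}=\mu_r^2\|v\|^2 .
\]
In both cases, $\|z\|\le\mu_r\|v\|$, and $\delta_l\le\varepsilon r^{(l-i)/2}\|v\|$ for $l\ge\max\{i,1\}$.

On $\mathcal I$, write
\begin{align*}
x_j(\tau)-x_j(\tau_1)&=(\tau-\tau_1)v+\textstyle\sum_{d\ge0}X_d(\tau),\\
u_j(\tau)-u_j(\tau_1)&=(\tau-\tau_1)z+\textstyle\sum_{d\ge0}U_d(\tau).
\end{align*}
For $d\ge1$, $X_d$ and $U_d$ are the increments from $\tau_1$ of the pieces of level $i+1+d$, if these exist, and are zero otherwise. The terms $X_0$ and $U_0$ are the remainders. For large $K$, the supremum norms on $\mathcal I$ satisfy
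\begin{equation}\label{multi}
\begin{aligned}
\|X_d'\|_\infty,\|U_d'\|_\infty&\le9\varepsilon2^d\|v\|,\\
\|X_d\|_\infty,\|U_d\|_\infty&\le9\varepsilon2^dK^{-2d}\|v\|\Delta .
\end{aligned}
\end{equation}

To check this for $d=0$, note that the errors in \eqref{pieces} at levels below $\max\{i,1\}$ add up to $O(\|v\|/K)\le\varepsilon\|v\|$. The remaining one or two levels contribute at most $3(1+\sqrt2)\varepsilon\|v\|$. For $d\ge1$, the derivatives are at most $3\delta_{i+1+d}$, and the increments are at most $3\delta_{i+1+d}\,p_{i+1+d}$. If such a piece is not identically zero on $\mathcal I$, then $\mathcal I$ meets a cell of level $i+1$. The maximality of $i$ then forces $\Delta>p_{i+1}$, so $p_{i+1+d}\le K^{-2d}\Delta$.

By \eqref{zero}, the same decomposition holds for group $0$, with $v=-e_0$, $z=0$ and only the terms $d=0$.

For functions $U,X$ vanishing at $\tau_1$, define the bilinear form
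\[
\mathcal A(U,X)=\int_{\mathcal I}U^\top X'\dd\tau-\tfrac12U(\tau_2)^\top X(\tau_2).
\]
Integration by parts shows that it is antisymmetric. Hence
\[
|\mathcal A(U,X)|\le\tfrac32\Delta\min\big\{\|U\|_\infty\|X'\|_\infty,\|U'\|_\infty\|X\|_\infty\big\}.
\]
The left-hand side of \eqref{wellsineq} is $|\mathcal A_j|$, where $\mathcal A_j=\mathcal A(u_j-u_j(\tau_1),x_j-x_j(\tau_1))$.

Expand $\mathcal A_j$, giving the linear terms the index $0$. The pair of linear terms contributes zero. By \eqref{multi}, any other pair with larger index $d$ contributes at most an absolute constant times $\varepsilon(4/K^2)^d\|v\|^2\Delta^2$. Summing, with $K\ge4$, gives an absolute constant $C_0$ such that
\begin{align*}
|\mathcal A_j|&\le C_0\varepsilon\|v\|^2\Delta^2,\\
\|x_j(\tau_2)-x_j(\tau_1)\|&\ge(1-C_0\varepsilon)\|v\|\Delta,\\
\|u_j(\tau_2)-u_j(\tau_1)\|&\le(\mu_r+C_0\varepsilon)\|v\|\Delta .
\end{align*}
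By \eqref{balance}, $r$ can be fixed so close to $1$ that $\mu_r<\mu$, $C_0\varepsilon<1$ and
\[
C_0\varepsilon\le\frac\mu4(1-C_0\varepsilon)^2-\frac{(\mu_r+C_0\varepsilon)^2}{4\mu}.
\]
Then $x_j$ is injective and \eqref{wellsineq} holds.

Let $\psi_j$ be the extension given by Lemma~\ref{wells}, and put $f_j=\frac12\|x\|^2-\psi_j$. This function is $(1-\mu)$-strongly convex, its gradient is $(1+\mu)$-Lipschitz, and $\nabla f_j(x_j)=x_j-u_j=y_j$. The constructed curves therefore solve \eqref{pure} on $[0,1]$.

\emph{Step 5: smoothing and counting.} Convolve the leaf objectives with a smooth probability density of small support. The results are $C^\infty$ and satisfy Assumption~\ref{as2}. As the support shrinks, their gradients and the inverses of their gradients converge uniformly. By Gr\"onwall's inequality, the solutions of \eqref{pure} converge uniformly on $[0,1]$. Length is lower semicontinuous under uniform convergence. Thus, for a small enough support, the hub travels at least half the right-hand side of \eqref{long}, and $0<R\le3K$.

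The number of agents is $N=1+2N_0$, which lies between two positive multiples of $r^{qM}$ because $K$ is fixed. By \eqref{eta}, $S_\hub/(RN^{\alpha_0})\to\infty$ as $M\to\infty$. Finally, comparison with the unweighted star gives $\lambda_2\ge a_0$ and $\lambda_N\le Na_J$. Hence $\chi\le NK^{2J+2}\le N^A$, with $A$ independent of $M$.
\end{proof}

\begin{cor}\label{unweighted}
For $n\ge3$ and $\kappa>1$, there is $\alpha_1>0$ with the following property. For infinitely many $N$, some connected graph with $a_{ij}\in\{0,1\}$ and some $C^\infty$ objectives satisfying Assumption~\ref{as2} give $\max_iS_i\ge RN^{\alpha_1}>0$. This holds for both algorithms, started at the local minimizers, with any gains and scaling functions.
\end{cor}
\begin{proof}
Multiply the weights of the star by $K$. This only rescales $\tau$, and it makes the weights integers between $1$ and $D=K^{2J+2}$. Replace each agent by $D$ copies with the same objective, indexed modulo $D$. For an edge of weight $a$, join copy $k$ of the hub to copies $k,\dots,k+a-1$ of the leaf. The new graph is connected, because some weight exceeds $1$. By uniqueness for \eqref{pure}, every copy follows the path of its original. A star with $N$ agents becomes a graph with $ND\le N^A$ agents, so $\alpha_1=\alpha_0/A$ works.
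\end{proof}

\begin{rem}
In Theorem~\ref{lower}, $\Lambda=O(\ln N)$. Hence neither exponent in Theorem~\ref{upper} can be lowered when $n\ge3$ and $\kappa>1$. Table~\ref{tab} collects the bounds.
\end{rem}

\begin{rem}
The lower bound applies to every algorithm that traverses \eqref{pure} with a common scalar gain. That gain may have any number of stages and may be chosen with full knowledge of the instance. The bound does not cover nonlinear couplings or redesigned edge weights. It concerns $x_i$ itself, so it does not restrict a separate physical state for which $x_i$ is only a reference signal.
\end{rem}

\begin{table}[t]
\centering
\caption{Worst-case exponent of $N$ in the travel of one agent, ignoring powers of $\Lambda$, for $\kappa>1$}
\label{tab}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Setting}&\textbf{Exponent}&\textbf{Source}\\\hline
Any $n$, weighted graphs&$\le\alpha$&Theorem \ref{upper}\\\hline
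$n\ge3$, weighted graphs&$=\alpha$&Theorems \ref{upper}, \ref{lower}\\\hline
$n\ge3$, unweighted graphs&in $(0,\alpha]$&Thm. \ref{upper}, Cor. \ref{unweighted}\\\hline
Quadratic objectives&$=0$&Theorem \ref{quad}\\\hline
\end{tabular}
\end{table}

\section{Numerical Values}\label{sec4}
Formula \eqref{alpha} gives the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\kappa$&3&4&9&25&100\\\hline
$\alpha$&0.067&0.100&0.200&0.308&0.401\\\hline
\end{tabular}
\end{center}
For $\kappa=9$ and $n\ge3$, for example, the worst-case travel has exponent $1/5$ and the best achievable worst-case energy has exponent $2/5$. The case study in \cite{Zhou} has $\kappa=3$, but its objectives are quadratic, so it falls under Theorem~\ref{quad}. No simulation is reported here. The construction in Theorem~\ref{lower} needs very large $N$, and it establishes an asymptotic rate only.

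\section{Conclusions}\label{sec5}
The settling times of MS-PTZGS and SS-PTZGS are independent of the network, but the effort of an individual agent is not. On weighted graphs in dimension at least three, its worst-case travel has the exponent $\frac12-\frac{\sqrt\kappa}{\kappa+1}$, up to logarithms of $N$ and of the eigenratio. No choice of gains, scaling functions or stage structure improves it. The exact exponents in dimensions one and two and on unweighted graphs are not determined here. It is also open whether the eigenratio can be removed from the upper bound.

\end{document}
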